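# A temperature-independent learning gap for hetero-associative neural networks at extensive load

Claude

*Autonomous unpublished manuscript*

**Abstract.** The replica-symmetric theory of the Three-Directional Associative Memory (TAM) predicts a jump of the magnetization under supervised Hebbian learning and a smooth curve under unsupervised learning. We prove, with no replica ansatz, that neither protocol can learn continuously. We treat binary networks with finitely many layers, connected nonnegative couplings, Rademacher archetypes and load $\gamma>0$, in states where a single class is condensed. Every nonzero local minimum of the free energy whose overlaps with the examples are nonnegative has magnetization bounded below, in every layer, by a positive constant independent of the temperature. Under supervision, some layer reaches at least the fraction $\big(\sqrt\gamma/(3+3\sqrt\gamma)\big)^{1/2}$ of the overlap of the majority vote, whatever the architecture and the datasets. The order $\gamma^{1/4}$ is optimal. We also show that the state of zero overlap never loses local stability. For the symmetric TAM below its critical temperature, with small load and many examples, learning therefore sets in through a jump common to the three layers.

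## 1 Introduction

An associative memory stores information in the valleys of its free energy [1,2]. The replica analysis of Amit, Gutfreund and Sompolinsky [3] predicts that, at extensive load, a valley disappears while it is still well correlated with its pattern. Hebbian networks can also infer unseen archetypes from noisy examples [4,5,6], and one may ask whether this ability is acquired just as abruptly.

Alessandrelli, Barra, Ladiana, Lepre and Ricci-Tersenghi [7] met this question in the TAM, a network of three mutually coupled layers [8]. Their supervised equations show a sharp transition as the dataset entropies vary. Their unsupervised equations do not, and they suggested that the approximations were responsible. Those approximations replace the Hebbian crosstalk by independent Gaussian couplings and give all the examples of a class the same overlap. The same authors observed that layers with different datasets share one retrieval region, an effect they call *cooperativeness* [7,9].

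Classical rigorous results establish retrieval in the Hopfield model at small load [10,11,12]. More recently, its limiting free energy was shown to exist [13] and was identified [14]. In [14], the coexistence of a magnetized and an unmagnetized maximizer at the transition is put forward as an expectation. For Gaussian patterns, rotational symmetry rules out equilibrium retrieval [15]. These works concern one layer and a positive semidefinite interaction. The TAM interaction is indefinite, and the retrieval region of [7] includes metastable states.

We show that the smooth curve is indeed an artefact. Our main result is a lower bound on the magnetization of every retrieval state, stable or metastable, in which one class is condensed and its example overlaps are nonnegative. The bound is explicit, does not depend on the temperature, and has the optimal order in the load. It covers both protocols and any connected architecture with nonnegative couplings. We know of no published bound of this kind even for one layer.

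The proof compares two estimates of the susceptibility of a state. First, one Gaussian noise pattern can be amplified by any factor below $1+\sqrt\gamma$ without changing the limiting free energy. This bounds the susceptibility from above. Second, replica symmetry breaking cannot make the response of a neuron saturate faster than a hyperbolic tangent does, when slopes are compared at equal output. This bounds the susceptibility of a weakly magnetized state from below. The two bounds are incompatible.

Several ingredients have precedents. The link between spin-glass susceptibility and ferromagnetic instability goes back to Toulouse [16]. Uncondensed patterns are replaced by Gaussian ones in [13,14]. Shape inequalities for the Parisi equation are developed by Lopatto [17], and our cavity argument rests on Panchenko's theory [18].

Section 2 defines the model. Section 3 contains the self-consistency equations and the gap. Section 4 applies them to learning thresholds and cooperativeness. The longer proofs are in the appendices.

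## 2 Hebbian Learning for Multi-Directional Associative Memories

Consider $N$ neurons $\sigma_i=\pm1$, divided into $L$ layers of sizes $N_a$. We write $\nu_a$ both for $N_a/N$ and for its limit, assumed positive. There are $K$ classes, with $K/N\to\gamma\in(0,\infty)$. The load of [7] is $\gamma/\nu_1$.

The coupling matrix $G=(g_{ab})$ is symmetric, nonzero and irreducible, with nonnegative entries. Its largest eigenvalue is $\lambda$. The TAM has $L=3$, $g_{aa}=0$, and $g_{ab}>0$ for $a\ne b$. The Hopfield model has $L=1$.

The archetype entries $\xi_i^\mu$ are independent uniform signs. Each class has $M$ examples $\xi_i^\mu\zeta_i^{\mu,j}$, where the $\zeta$'s are independent signs with mean $r_a\in(0,1]$ in layer $a$. The number $M$ is fixed as $N\to\infty$. Put
$$\rho_a=\frac{1-r_a^2}{Mr_a^2},\qquad \kappa_a=\frac{\rho_a}{1+\rho_a},\qquad e=\frac{(1,\dots,1)}{\sqrt M}.$$
In the **unsupervised** protocol, neuron $i$ of layer $a$ receives the vectors
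$$X_i^\mu=\frac{(\xi_i^\mu\zeta_i^{\mu,j})_{j\le M}}{\sqrt{Mr_a^2(1+\rho_a)}},$$
whose covariance is $C_a=ee^T+\kappa_a(I-ee^T)\preceq I$. In the **supervised** protocol, $X_i^\mu$ is the scalar product of this vector with $e$, and $C_a=1$. We write $(\xi,X_a)$ for a generic copy of $(\xi_i^\mu,X_i^\mu)$ in layer $a$.

The overlaps with the archetypes and with the examples are
$$m_a^\mu=\frac1{N_a}\sum_{i\in a}\xi_i^\mu\sigma_i,\qquad n_a^\mu=\frac1{N_a}\sum_{i\in a}X_i^\mu\sigma_i .$$
Both Hamiltonians of [7] take the form
$$-\mathcal H(\sigma)=N\sum_{\mu=1}^K\mathcal E(n^\mu),\qquad \mathcal E(n)=\frac12\sum_{a,b}g_{ab}\sqrt{\nu_a\nu_b}\;n_a\cdot n_b .$$

As in [7], the first class is the signal and the others are uncondensed. The order parameter $x=(m,n)=(m^1,n^1)$ lies in a compact ball $\mathcal X$. For $0<\beta<\infty$, let
$$\Omega_\delta=\Big\{\max_{\mu\ge2}|n^\mu|\le\delta\Big\},\qquad P_{N,\delta}(V)=\frac1{\beta N}\log\sum_{\sigma\in\Omega_\delta}e^{-\beta\mathcal H(\sigma)+\beta NV(x(\sigma))}.$$

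**Definition 1.** An upper semicontinuous $f:\mathcal X\to[-\infty,\infty)$ is a *landscape* if, along some sequence of sizes and for every smooth $V$,
$$P_{N,\delta}(V)\longrightarrow\max(f+V)$$
in probability, as $N\to\infty$ and then $\delta\to0$.

Thus $-f(x)$ is the free energy at prescribed order parameter, and $f$ is even. Appendix A.1 shows that every sequence of sizes has a subsequence with a landscape, and that $f(0)$ is finite. All our results hold for every landscape.

**Definition 2.** A *metastable state* is a local maximum of $f$, not necessarily strict, at which $f$ is finite. A *retrieval state* is a metastable state $x\ne0$ in which all entries of $n$ are nonnegative. A state is *uniform* if, in each layer, all entries of $n_a$ are equal.

Supervised states are always uniform, while in the unsupervised protocol uniformity is the assumption made in [7]. Our retrieval states also include those that favour particular examples.

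## 3 Theoretical Findings

### 3.1 Self-consistency without replica symmetry

Under replica symmetry, the mean response of a neuron to a field $y$ is a Gaussian average of $\tanh\beta y$. In general it belongs to the following class.

**Definition 3.** A *response function* is an odd function $\phi=\tanh u$ such that $\phi'$ is $\beta^2$-Lipschitz and $0<u'\le\beta$, and such that, on $[0,\infty)$, $\phi$ is concave and $u$ is convex.

With $k=\phi'(0)$, these properties give, for $y>0$,
$$\tanh ky\le\phi(y)\le\min(ky,\tanh\beta y),\qquad \frac{\phi'(y)}{1-\phi(y)^2}\ge\frac{u(y)}y\ge k. \tag{1}$$

**Theorem 1.** *Let $W$ be a smooth function of $n$, and let $x=(m,n)$ be a local maximum of $f+W$ with $f(x)$ finite. Put*
$$h_a=\sum_b g_{ab}\sqrt{\nu_b/\nu_a}\;n_b+\nu_a^{-1}\nabla_{n_a}W(n).$$
*There are response functions $\phi_a$ such that*
$$m_a=\mathbb E[\xi\,\phi_a(h_a\cdot X_a)],\qquad n_a=\mathbb E[X_a\,\phi_a(h_a\cdot X_a)], \tag{2}$$
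*and the susceptibilities $\chi_a=\mathbb E\,\phi_a'(h_a\cdot X_a)$ satisfy*
$$\lambda_\chi:=\lambda_{\max}\big(\sqrt{\chi_a}\,g_{ab}\sqrt{\chi_b}\big)\le\frac1{1+\sqrt\gamma}. \tag{3}$$
*In the unsupervised protocol with $M\ge2$, also*
$$\lambda_{\max}\big(\sqrt{\kappa_a\chi_a}\,g_{ab}\sqrt{\kappa_b\chi_b}\big)\le\frac1{1+\sqrt{\gamma(M-1)}}. \tag{4}$$
*Finally, $k_a:=\phi_a'(0)\ge c_0\min(1,\beta)$, where $c_0>0$ depends only on $G,\nu,M$ and an upper bound for $\gamma$.*

The proof is in Appendix A.

### 3.2 The learning gap

Define
$$\theta=\Big(\frac{\sqrt\gamma}{1+\sqrt\gamma}\Big)^{1/2},\qquad m_a^{\rm maj}=\mathbb E\,\mathrm{sign}(\zeta_1+\dots+\zeta_M),$$
where the $\zeta_j$ are independent signs of mean $r_a$. The second quantity is the overlap of the majority vote, which is the optimal estimator of the archetype from labelled examples.

**Theorem 2.** *For both protocols, every $\gamma>0$ and every $0<\beta<\infty$, each retrieval state has the following properties.*

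*(a) Some layer has $m_a\ge r_a^2\,\theta/\sqrt3$. If the state is uniform, some layer has*
$$m_a\ \ge\ \frac{\theta}{\sqrt3}\;m_a^{\rm maj}. \tag{5}$$

*(b) If all $r_a=1$, then $\bar m=\max_am_a$ satisfies*
$$\frac{\bar m}{(1-\bar m^2)\,\mathrm{artanh}\,\bar m}\ \ge\ 1+\sqrt\gamma . \tag{6}$$

*(c) Every layer has $m_a\ge c$, where $c>0$ does not depend on $\beta$. For fixed $G,\nu,M$, it can be chosen uniformly for $(\gamma,r)$ in compact subsets of $(0,\infty)\times(0,1]^L$.*

For example, at $\gamma=0.138$ inequality (6) gives $\bar m>0.6$ for every architecture and temperature.

*Proof.* We begin in the general setting of Theorem 1. Let $H_a=h_a\cdot X_a$ and $Q_a=\mathbb E\,\phi_a(H_a)^2$. From $C_a\preceq I$, (1) and (2),
$$|n_a|^2\le Q_a\le k_a\,\mathbb E[H_a\phi_a(H_a)]=k_a\,h_a\cdot n_a,\qquad \chi_a\ge k_a(1-Q_a). \tag{7}$$
Hence $(1-Q_a)|n_a|^2/\chi_a\le h_a\cdot n_a$. On the other hand,
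$$\sum_a\nu_ah_a\cdot n_a=2\mathcal E(n)+n\cdot\nabla W\le\lambda_\chi\sum_a\frac{\nu_a|n_a|^2}{\chi_a}+n\cdot\nabla W .$$
Combining the two, and using (3),
$$\sum_a\frac{\nu_a|n_a|^2}{\chi_a}\,(1-\lambda_\chi-Q_a)\le n\cdot\nabla W(n),\qquad 1-\lambda_\chi\ge\theta^2 . \tag{8}$$

Now take $W=0$ and a retrieval state. If $n=0$, then $h=0$ and $m=0$. So $n\ne0$, and (8) gives a layer with $Q_a\ge\theta^2$.

(a) Fix a layer with $h_a\neq0$ and drop its index. The entries of $h$ are nonnegative, so $T=\xi H=\sum_jw_j\zeta_j$ with $w_j\ge0$. Moreover $m=\mathbb E\phi(T)$ and $Q=\mathbb E\phi(T)^2$. We claim that
$$\mathbb E\,\phi(|T|)\ge\sqrt{Q/3}. \tag{9}$$
Each fourth moment of the $\zeta_j$ equals one of its three Wick pairings, and the other two are nonnegative. Thus $\mathbb ET^4\le3(\mathbb ET^2)^2$, and Hölder's inequality gives $\mathbb E|T|\ge\|T\|_2/\sqrt3$.

For $\psi_t=\min(|T|,t)$, the ratio $\mathbb E\psi_t/\|\psi_t\|_2$ has logarithmic derivative
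$$\mathbb P(|T|>t)\Big(\frac1{\mathbb E\psi_t}-\frac t{\mathbb E\psi_t^2}\Big)\le0 .$$
The ratio is therefore at least $1/\sqrt3$ for every $t$. By concavity, $\phi(|T|)$ is a positive mixture of the $\psi_t$, and Minkowski's inequality proves (9).

Next, with $T_j=T-w_j\zeta_j$,
$$\mathbb E[(1-r\zeta_j)\phi(T)]=\tfrac{1-r^2}2\,\mathbb E[\phi(T_j+w_j)+\phi(T_j-w_j)]\ge0,$$
because the last bracket is odd and increasing in $T_j$, and $T_j$ stochastically dominates $-T_j$. Multiply by $w_j$, sum, and apply Chebyshev's association inequality:
$$m\sum_jw_j\ge r\,\mathbb E[T\phi(T)]\ge r\,\mathbb E|T|\;\mathbb E\phi(|T|).$$
Since $\mathbb E|T|\ge r\sum_jw_j$, we obtain
$$m\ge r^2\sqrt{Q/3}. \tag{10}$$

In a uniform state the $w_j$ are equal. Then $\mathbb E[\mathrm{sign}\,T\mid |T|]=\tanh(|\sum_j\zeta_j|\,\mathrm{artanh}\,r)$ is nondecreasing in $|T|$. Association gives $m\ge m^{\rm maj}\,\mathbb E\phi(|T|)$, and (5) follows from (9).

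(b) Here $m_a=|n_a|=\phi_a(|h_a|)$. The sharper inequality in (1) allows us to replace $1-Q_a$ in (8) by $(1-m_a^2)\,\mathrm{artanh}(m_a)/m_a$. This is a decreasing function of $m_a$, which gives (6).

(c) Summing the first chain in (7) with weights $\nu_a$, and using $k_a\le\beta$, gives $\beta\lambda\ge1$. Hence all the $k_b$ are bounded below independently of $\beta$.

By Harris' inequality, $\mathbb E[\zeta_j\phi_a(T)]\ge r_am_a$, so every entry of $n_a$ is at least $r_am_a/\sqrt M$. If $g_{ab}>0$, the weights $w_j$ of layer $b$ are therefore at least a constant times $m_a$. Restricting to the event that all $\zeta_j=1$ and using (1), we get $Q_b\ge2^{-M}\tanh^2(c'm_a)$. By (10), a lower bound for $m_a$ gives one for $m_b$. Part (a) and irreducibility conclude the proof. ∎

### 3.3 Stability of the state with zero overlap

At a continuous transition, the state $x=0$ would be expected to become unstable. This never happens.

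**Theorem 3.** *For both protocols and every $\gamma>0$, there are $\eta,R>0$, independent of $\beta$, such that*
$$f(x)<f(0)-\eta|n|^2\qquad\text{whenever } x\ne0 \text{ and } |n|\le R .$$

*Proof.* In the setting of Theorem 1, project $h_a$ onto the span of the values of $X_a$. This leaves $H_a$ unchanged, and $\mathbb E|H_a|\ge c|h_a|$ by equivalence of norms. Association gives $h_a\cdot n_a\ge\mathbb E|H_a|\,\mathbb E\phi_a(|H_a|)$, so $Q_a\le C|n_a|$. Choose $R$ so that $|n|\le2R$ forces $Q_a\le\theta^2/2$ for all $a$.

In that case every $\chi_a$ is at most a constant $C_1$ independent of $\beta$. For $\beta\le1$ this follows from $\chi_a\le\beta$. For $\beta\ge1$, (7) gives $\chi_b\ge c_0/2$, while (3) gives $g_{ab}^2\chi_a\chi_b\le1$.

Take $W=\eta|n|^2-\Psi(|n|)$, where $\Psi$ is smooth, nondecreasing and zero on $[0,R]$. Make $\Psi$ so large beyond $2R$ that every global maximizer of $f+W$ has $|n|\le2R$. At such a point (8) gives
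$$\frac{\theta^2\min_a\nu_a}{2C_1}\,|n|^2\le2\eta|n|^2 .$$
For small $\eta$ this forces $n=0$, hence $h=0$ and $m=0$. So $0$ is the unique maximizer of $f+W$. ∎

**Remark (zero temperature).** Define $f_\infty$ by replacing the sum in $P_{N,\delta}$ with a maximum. Along a common subsequence, the landscapes at integer $\beta$ are within $\beta^{-1}\log2$ of $f_\infty$. A strict local maximum of $f_\infty$ with all entries of $n$ positive is thus a limit of retrieval states. It inherits the first bound of Theorem 2(a), parts (b) and (c), and (5) in the supervised protocol.

## 4 Applications

### 4.1 Equal overlaps with the examples

Theorem 1 proves the uniformity assumption of [7] in an explicit region.

**Proposition 1.** *If $\beta\lambda\max_a\kappa_a<1$, every metastable state is uniform. In the TAM, every nonzero uniform metastable state is a retrieval state up to a global sign.*

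*Proof.* Exchange examples $j$ and $l$ in (2), and use $\phi_a'\le\beta$:
$$|n_a^j-n_a^l|\le\tfrac\beta2\,\mathbb E(X_a^j-X_a^l)^2\,|h_a^j-h_a^l|=\beta\kappa_a|h_a^j-h_a^l| .$$
The norm of the vector $\big(\sqrt{\nu_a}(n_a^j-n_a^l)\big)_a$ is thus at most $\beta\lambda\max_a\kappa_a$ times itself, so the vector vanishes.

In a uniform state, $n_a$ has the sign of $h_a$. After a global flip, two of the three layers have nonnegative overlaps. The third then has a nonnegative field, hence nonnegative overlaps. ∎

### 4.2 Thresholds for learning

To obtain a transition we must exhibit both phases.

**Proposition 2.** *Fix $G,\nu,\beta,\gamma$. For both protocols, $0$ is the only metastable state once $M$ and all the $\rho_a$ are large enough. In the unsupervised protocol with $M\ge2$, a nonzero metastable state requires*
$$\big(1+\sqrt{\gamma(M-1)}\big)\min_a\kappa_a\le\cosh^2(\beta\bar h),\qquad \bar h=\lambda/\min_a\sqrt{\nu_a}. \tag{11}$$

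For equal qualities and $\rho\le1$, (11) gives $M\ge c\,\gamma(1-r^2)^2r^{-4}$, with $c$ depending on $\beta\bar h$. The $r^{-4}$ law, obtained in [7] from one step of the dynamics, is thus necessary for any nonzero metastable state in this range.

*Proof.* We have $|n_a|\le1$, so $|h_a|\le\bar h$. Since $s\mapsto\tanh^2\sqrt s$ is concave, (1) gives $Q_a\le\tanh^2(\beta\bar h)$. By (8), a nonzero state has $\lambda_\chi\ge\cosh^{-2}(\beta\bar h)$. Together with (4) this proves (11), and hence the unsupervised claim.

In the supervised protocol, $X_a$ has unit variance and converges in law to a standard Gaussian $Z$ as $M,\rho_a\to\infty$. We may therefore couple them with $\|X_a-Z\|_2\le\varepsilon$. Gaussian integration by parts, with the Lipschitz bounds on $\phi_a$ and $\phi_a'$, gives $|n_a-\chi_ah_a|\le C\varepsilon|h_a|$. If $n\ne0$, the matrix $\mathrm{diag}(\chi_a+C\varepsilon)\,G$ then has Perron eigenvalue at least one. This contradicts (3) for small $\varepsilon$. ∎

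Call the TAM *symmetric* if $N_1=N_2=N_3$ and $g_{ab}=1/2$ for $a\ne b$. The value $1/2$ only fixes the unit of temperature, so that $\lambda=1$.

**Proposition 3.** *For each $\beta_0>1$ there is $C$ with the following property. If $1+C\sqrt\gamma\le\beta\le\beta_0$, then for both protocols and every $M$ the symmetric TAM has a retrieval state whenever all the $r_a$ are close enough to $1$.*

The proof is in Appendix B. It follows that **the order $\gamma^{1/4}$ in Theorem 2 is optimal** as $\gamma\to0$. Indeed, take all $r_a=1$ and $\beta=1+C\sqrt\gamma$. A retrieval state exists, and (1) and (2) give $\bar m\le\tanh\beta\bar m$. Therefore $\bar m^2\le3(\beta-1)=3C\sqrt\gamma$.

### 4.3 Cooperative behaviour

Define the *learning curve* $m_a^*$ of layer $a$ as the supremum of $m_a$ over retrieval states, with $m_a^*=0$ if there are none.

**Corollary.** *Consider the symmetric TAM under either protocol, with $\beta,\gamma$ as in Proposition 3 and $M$ large enough. Move the qualities along any continuous path in $(0,1]^3$ from the region of Proposition 2 to $(1,1,1)$. There is $c>0$ such that, at every point of the path, either all three learning curves vanish or all three are at least $c$. Both cases occur, so the three curves are discontinuous at a common point.*

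*Proof.* Theorem 2(c) gives the alternative, and Propositions 2 and 3 give the two cases. Take a boundary point, along the path, of the common zero set. ∎

## 5 Conclusions and Future Outlooks

At positive load, neither protocol allows a retrieval state to grow continuously from zero. The reason is that the signal is one of extensively many Hebbian terms of equal weight, which produces the margin $\sqrt\gamma$ in (3). Replacing the other terms by independent Gaussian couplings discards the structure that yields this margin.

We have not located the threshold or computed the actual jump, which may be small when $\gamma$ is small. We have not treated mixtures of several classes. States whose example overlaps have both signs obey Theorems 1 and 3, but we do not bound their archetype magnetization. Finally, it would be interesting to turn the barrier of Theorem 3 into a minimal cue size for Glauber dynamics.

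## Appendix A. Proofs without the Replica-Symmetric Assumption

Brackets $\langle\cdot\rangle$ denote Gibbs averages. Let $S$ be the operator norm of the data matrix divided by $\sqrt N$. This matrix consists of independent centred sub-Gaussian blocks of fixed size, so a net argument [19] gives
$$\mathbb P(S\ge C+t)\le e^{-cNt^2},\qquad \sum_\mu|n^\mu(\sigma)|^2\le CS^2\quad\text{for all }\sigma. \tag{12}$$

### A.1 Gaussian crosstalk

In the *Gaussian model*, the $X_i^\mu$ with $\mu\ge2$ are replaced by Gaussian vectors $Z_i^\mu$ with the same covariance, and the restriction to $\Omega_\delta$ is dropped. Let $\mathcal Z^G$ be its partition function with potential $V$, and let $p_N(V)=(\beta N)^{-1}\mathbb E\log\mathcal Z^G$ be its pressure.

**Lemma A.1.** *For smooth $V$ and $0<\delta<1$, we have $|P_{N,\delta}(V)-p_N(V)|\le C\delta$ with probability tending to one.*

*Proof.* Choose $C_0$ with $|\mathcal E(n)|\le C_0|n|^2$. Choose a smooth $\vartheta$ with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $\mu\ge2$, use the interaction
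$$\mathcal E_\delta(n)=\mathcal E(n)-C_0|n|^2\vartheta(|n|/\delta)$$
and the data $\sqrt t\,X_i^\mu+\sqrt{1-t}\,Z_i^\mu$. Call the resulting unrestricted partition function $\mathcal Z_t$. The first three derivatives of $\mathcal E_\delta$ are bounded by $C|n|$, $C$ and $C/\delta$.

*No condensation.* Let $\langle\cdot\rangle'$ be the Gibbs average with class $\mu$ removed. Since $\mathcal E_\delta\le0$ for $|n|\ge2\delta$, Jensen's inequality gives
$$\langle\mathbf 1_{|n^\mu|>2\delta}\rangle_t\le\langle\mathbf 1_{|n^\mu|>2\delta}\rangle'\,\exp\big(CN\langle|n^\mu|^2\rangle'\big).$$
Class $\mu$ is sub-Gaussian and independent of $\langle\cdot\rangle'$. So the first factor has mean at most $Ce^{-c\delta^2N}$, and $N\langle|n^\mu|^2\rangle'$ has a bounded exponential moment. Splitting according to whether the latter exceeds a small multiple of $\delta^2N$, we get
$$\mathbb E\langle\mathbf 1_{\Omega_{2\delta}^c}\rangle_t\le CKe^{-c'\delta^2N}. \tag{13}$$

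*Interpolation.* Differentiate $\mathbb E\log\mathcal Z_t$. Integrate by parts in $Z_i^\mu$ and Taylor expand in the bounded vector $X_i^\mu$. The second-order terms cancel. A bounded change of $X_i^\mu$ moves $n^\mu$ by $O(1/N)$ and changes Gibbs weights by a factor at most $e^{C(1+S)}$. The third-order remainders therefore give
$$|\partial_t\mathbb E\log\mathcal Z_t|\le CN\,\mathbb E\,e^{CS}\sum_{\mu\ge2}\Big\langle|n^\mu|^3+\frac{|n^\mu|}N+\frac1{\delta N^2}\Big\rangle_t\le C\delta N+o(N),$$
by (12) and (13).

*Concentration.* Resampling one data vector, with increment $\Delta$, lowers $\log\mathcal Z_t$ by at most $C|\Delta|(\langle|n^\mu|\rangle_t+|\Delta|/N)$ if $\mu\ge2$, by Jensen's inequality. If $\mu=1$, the change is at most $C$. The one-sided Efron–Stein inequality and (12) give $\mathrm{Var}\log\mathcal Z_t\le CN$. The same holds for $\mathcal Z^G$.

*Endpoints.* The Gaussian model is invariant in law under rotations of the indices $\mu\ge2$. Hence $\mathbb E\langle|n^\mu|^4\rangle\le C/K^2$, and $\Omega_\delta$ has Gibbs weight tending to one. Thus $\mathcal Z^G/2\le\mathcal Z_0\le\mathcal Z^G$ with high probability. At $t=1$, (13) gives
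$$P_{N,\delta}(V)\le(\beta N)^{-1}\log\mathcal Z_1\le P_{N,2\delta}(V)+o(1).$$
Apply these estimates with $\delta$ and $\delta/2$. ∎

Along a subsequence, the random Gaussian pressures converge almost surely for a countable dense set of $V$, hence for all continuous $V$. Bryc's inverse Varadhan lemma on $\mathcal X$ then provides a landscape. Conversely, every landscape satisfies $p_N(V)\to\max(f+V)$ along its sequence. Jensen's inequality under the uniform measure gives $\max(f-\Lambda|x|^2)\ge0$ for all $\Lambda$, so $f(0)\ge0$.

### A.2 Shape of the response

Let $\mathcal T_{s,t}\Phi(y)=s^{-1}\log\mathbb E\,e^{s\Phi(y+\sqrt tZ)}$, read as an ordinary expectation for $s=0$. A *Parisi function* is a function
$$\Phi=\mathcal T_{s_l,t_l}\cdots\mathcal T_{s_1,t_1}\big(\beta^{-1}\log\cosh\beta\,\cdot\big),\qquad \beta\ge s_1\ge\dots\ge s_l\ge0 .$$

**Lemma A.2.** *For a Parisi function, put $\phi=\Phi'=\tanh u$. Then $s_l\le u'\le\beta$. On $[0,\infty)$, $\phi$ is concave and $u$ is convex.*

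The concavity of $\phi$ is known. It appears, with other inequalities of this type, in [17]. We give a direct proof of what we need.

*Proof.* We use induction on $l$, adding the claim that all derivatives of $u$ of positive order are bounded. Initially $u=\beta y$.

During a step with parameter $s$, the positive functions $F_\pm=e^{s\Phi}(1\pm\phi)$ solve the heat equation, and $u=\frac12\log(F_+/F_-)$. Bounds of the form $|F_\pm^{(j)}|\le C_jF_\pm$ hold at the start and are preserved by Gaussian convolution. This proves the added claim, and justifies the maximum principle below.

We have $\partial_t\phi=\frac12\phi''+s\phi\phi'$. For $R=u'$ this becomes
$$\partial_tR=\tfrac12R''-\phi(2R-s)R'-(1-\phi^2)R^2(R-s),$$
which preserves $s\le R\le\beta$. For $D=R'$ and $J=\phi''$, differentiation gives
$$\partial_tD=\tfrac12D''-\phi(2R-s)D'+BD+2\phi(1-\phi^2)R^3(R-s),$$
$$\partial_tJ=\tfrac12J''+s\phi J'+3s\phi'J,$$
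where $B=-(1-\phi^2)(5R^2-3sR)-2\phi D$ is bounded. Both $D$ and $J$ vanish at $y=0$, and the source term for $D$ is nonnegative for $y\ge0$. The maximum principle on the half-line preserves $D\ge0$ and $J\le0$. ∎

### A.3 Proof of Theorem 1

We use three known results.

**(F1)** Let $Y$ be an $N\times K'$ standard Gaussian matrix, with $K'/N\to\gamma'\in(0,\infty)$. Let $q$ be an independent standard Gaussian column, and put $A_w=(YY^T+wqq^T)/N$. For $1\le w<1+\sqrt{\gamma'}$, the top eigenvalue of $A_w$ tends to $(1+\sqrt{\gamma'})^2$ [20]. The nonzero spectrum of $A_1$ tends to $[(1-\sqrt{\gamma'})^2,(1+\sqrt{\gamma'})^2]$ in Hausdorff distance [21].

**(F2)** Let $\Gamma_p$ be independent centred Gaussian processes on unit vectors, with covariances $(\omega\cdot\omega')^p$. Perturb a Gibbs measure by $s_N\sum_{p\ge1}2^{-p}\alpha_p\Gamma_p(\omega(\sigma))$, where $s_N\to\infty$. Suppose the log-partition function has $L^1$ fluctuations $o(s_N^2)$, uniformly in $\alpha_p\in[0,3]$. Then the overlaps $\omega^l\cdot\omega^{l'}$ satisfy the Ghirlanda–Guerra identities asymptotically, on average over independent uniform $\alpha_p\in[1,2]$. This is [18, Theorem 3.2], whose proof uses only that the overlaps are scalar products of unit vectors.

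**(F3)** Suppose the Gram array of replicas of a bounded vector $v(\sigma)$ converges in law to an array with constant diagonal that satisfies these identities. Let $\mathbf g$ be an independent standard Gaussian vector. Then $\beta^{-1}\mathbb E\log\langle\cosh\beta(y+\mathbf g\cdot v)\rangle$ converges, and its limit is a pointwise limit of Parisi functions, up to additive constants. This follows from ultrametricity and approximation by finite Ruelle cascades [18, Theorem 1.3 and Chapter 2].

**Step 1: localization.** Call the given local maximum $x^*$. For large $\Lambda$, it is a global maximum of $f+W-\Lambda|x-x^*|^2$. We work in the Gaussian model with
$$V=W-(\Lambda+1)|x-x^*|^2 .$$
Then $p_N(V+|x-x^*|^2)-p_N(V)\to0$.

Add independent fields $\sqrt{\tau_a}\,z_i$ to the neurons of layer $a$, with $z_i$ standard Gaussian, and write $p_N(\tau)$ for the pressure. Integration by parts gives $0\le\partial_{\tau_a}p_N\le\beta\nu_a/2$, for any potential. By Jensen's inequality,
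$$\mathbb E\langle|x-x^*|^2\rangle\le C|\tau|+o(1). \tag{14}$$
Along a subsequence, $p_N(\tau)$ converges locally uniformly to a Lipschitz function $p(\tau)$. Fix a small $\tau$ with positive entries at which $p$ is differentiable. Define $\chi^\tau_a\in[0,\beta]$ by $\partial_{\tau_a}p=\nu_a\chi^\tau_a/2$.

**Step 2: amplifying one noise pattern.** Let $Y$ be the $N\times(K-1)$ matrix of components of the Gaussian data along $e$, or of the data themselves in the supervised protocol. It is standard Gaussian and independent of the remaining disorder.

With $q$ as in (F1), put $b_a=N_a^{-1}\sum_{i\in a}q_i\sigma_i$. Add $Nw\mathcal E(b)$ to $-\mathcal H$, and call the pressure $p_N^w$. The pair $(Y,q)$ enters the Hamiltonian only through
$$\frac12\sum_{a,a'}\frac{g_{aa'}}{\sqrt{\nu_a\nu_{a'}}}\sum_{i\in a,\;j\in a'}(A_w)_{ij}\sigma_i\sigma_j .$$

Let $1\le w<1+\sqrt\gamma$. The matrices $A_w$ and $A_1$ have the same rank and interlacing eigenvalues. By (F1), their ordered eigenvalues differ uniformly by $o(1)$. Both laws are orthogonally invariant, so we can realize them with a common Haar eigenbasis. Then $\mathbb E\|A_w-A_1\|_{\rm op}\to0$, and so $p_N^w-p_N^1\to0$.

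When $w=1$, the column $q$ is exchangeable with those of $Y$, so (12) gives $\mathbb E\langle|b|^2\rangle\le C/K$. By convexity in $w$, $p_N^1\le p_N(\tau)+C/K$. Therefore
$$\limsup_N p_N^w\le p(\tau). \tag{15}$$

For a lower bound, add the linear term $N\sum_a\nu_at_ab_a$ instead. The limiting pressure is the convex function
$$\pi(t)=p\big((\tau_a+t_a^2)_a\big)=p(\tau)+\tfrac12\sum_a\nu_a\chi_a^\tau t_a^2+o(|t|^2).$$
At a differentiability point of $\pi$, concentration of the pressure and the exponential Chebyshev inequality show that $b_a\to\bar b_a=\nu_a^{-1}\partial_a\pi(t)$ under the tilted measure. The convergence holds in $L^2$ by uniform integrability. Convexity and the expansion give $\bar b_a=\chi_a^\tau t_a+o(|t|)$. Jensen's inequality under the tilted measure yields
$$\liminf_Np_N^w\ge\pi(t)-\sum_a\nu_at_a\bar b_a+w\mathcal E(\bar b).$$
Compare with (15), and let $t\to0$ in any direction. By homogeneity,
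$$w\sum_{a,a'}g_{aa'}\sqrt{\nu_a\nu_{a'}}\,\chi_a^\tau\chi_{a'}^\tau\,t_at_{a'}\le\sum_a\nu_a\chi_a^\tau t_a^2\qquad\text{for all }t.$$
Letting $w\uparrow1+\sqrt\gamma$ proves (3) for $\chi^\tau$.

In the unsupervised protocol, the components orthogonal to $e$ form $(K-1)(M-1)$ further standard Gaussian columns, with couplings $g_{aa'}\sqrt{\kappa_a\kappa_{a'}}$. The same argument applied to them proves (4) for $\chi^\tau$.

**Step 3: a perturbation that spares some neurons.** Fix a layer $a$ and a set $I$ of $\lfloor N^{9/10}\rfloor$ of its neurons, one of which we label $1$. Define
$$v=\Big(C_a^{1/2}\sum_bg_{ab}\sqrt{\nu_b/\nu_a}\;n_b^\mu\Big)_{\mu\ge2},\qquad \omega=\frac{(v,1)}{\sqrt{1+|v|^2}},$$
omitting the neurons of $I$ from the overlaps. Then $|v|\le CS$. With $s_N=N^{1/3}$ and all $\alpha_p\in[0,3]$, add to the exponent
$$\Pi=s_N\sum_{p\ge1}2^{-p}\alpha_p\Gamma_p(\omega)+s_N^2\alpha_0(1+|v|^2)^{-1/2}.$$
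The estimates of this step are uniform in $\alpha$. The pressure changes by $O(s_N^2/N)$, so (14) persists. Convexity in $\sqrt{\tau_a}$ gives
$$\mathbb E\Big\langle\frac1{N_a}\sum_{i\in a}z_i\sigma_i\Big\rangle\to\sqrt{\tau_a}\,\chi_a^\tau .$$

Let $\psi$ be bounded. Without $\Pi$, the variables $\sigma_i\psi(\xi_i^1,X_i^1,z_i)$ of layer $a$ are exchangeable. By Hoeffding's inequality for sampling without replacement, their averages over $I$ and over the layer differ by more than $\varepsilon$ with probability at most $2e^{-c\varepsilon^2|I|}$. The perturbed measure has a density whose second moment is at most
$$\mathbb E\,\langle e^{2\Pi}\rangle\langle e^{-2\Pi}\rangle\le e^{Cs_N^2}.$$
Since $s_N^2=o(|I|)$, the Cauchy–Schwarz inequality shows that the two averages still agree asymptotically. Truncation extends this to $\psi=z_i$.

The neurons of $I$ remain exchangeable under the perturbed measure. Using (14) and integrating by parts in $z_1$, we obtain
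$$\mathbb E\big[(\xi_1^1,X_1^1)\langle\sigma_1\rangle\big]=(m_a^*,n_a^*)+O(|\tau|^{1/2})+o(1),\qquad \beta\,\mathbb E\big[1-\langle\sigma_1\rangle^2\big]\to\chi_a^\tau. \tag{16}$$

**Step 4: the cavity field.** Let $\langle\cdot\rangle_c$ be the perturbed Gibbs average with neuron $1$ removed. It is independent of that neuron's data. Up to a constant, the neuron contributes to the exponent
$$\beta\sigma_1\big[h_a\cdot X_1^1+\mathbf g\cdot(v+v')+\sqrt{\tau_a}z_1\big]+O(|x-x^*|+N^{-1}).$$
Here $\mathbf g$ is its standardized Gaussian data. The vector $v'$ comes from the other neurons of $I$, so $|v'|\le CS\sqrt{|I|/N}$.

The last error term is bounded. By (14), removing it and the field $\sqrt{\tau_a}z_1$ changes $\langle\sigma_1\rangle$ by $O(|\tau|^{1/2})+o(1)$ in $L^1$. What remains is a ratio $\langle\sinh\rangle_c/\langle\cosh\rangle_c$ with denominator at least one. Integrating over $\mathbf g$ shows that removing $v'$ costs $o(1)$. Thus
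$$\mathbb E\big|\langle\sigma_1\rangle-\tanh\beta(h_a\cdot X_1^1+U_N)\big|\le C|\tau|^{1/2}+o(1), \tag{17}$$
where
$$U_N=\frac1{2\beta}\log\frac{\langle e^{\beta\mathbf g\cdot v}\rangle_c}{\langle e^{-\beta\mathbf g\cdot v}\rangle_c}$$
is independent of $(\xi_1^1,X_1^1)$. Put
$$\phi_N(y)=\mathbb E\tanh\beta(y+U_N)=\partial_y\,\beta^{-1}\mathbb E\log\langle\cosh\beta(y+\mathbf g\cdot v)\rangle_c .$$
These functions are odd, with $|\phi_N'|\le\beta$ and $|\phi_N''|\le\beta^2$. They are therefore precompact in $C^1_{\rm loc}$.

**Step 5: identifying the response.** We first check that the cavity log-partition function has variance $O(N)$.

- Given the other disorder, the $\Gamma_p$ contribute $O(s_N^2)$.
- As a function of the Gaussian data, $\omega$ is $C/\sqrt N$-Lipschitz. By Gaussian interpolation, the mean over the $\Gamma_p$ has gradient at most $C(\sqrt N S+s_N^2/\sqrt N)$. The Poincaré inequality bounds this contribution by $O(N)$.
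- The first class and the $z_i$ contribute $O(N)$, by the Efron–Stein inequality.

Since $\sqrt N=o(s_N^2)$, (F2) applies.

The variable $(1+|v|^2)^{-1/2}$ also concentrates, on average over $\alpha_0\in[1,2]$. Indeed, integrating the second derivative in $\alpha_0$ bounds its thermal variance by $O(s_N^{-2})$. Convexity in $\alpha_0$ and the variance bound show that the fluctuations of its Gibbs mean vanish.

Choose deterministic $\alpha=\alpha(N)$ for which both conclusions hold, and pass to a subsequence. With probability tending to one, $\max_\sigma|v|\le C$. Hence $|v|^2$ tends to a constant, and $v^l\cdot v^{l'}$ is asymptotically an affine function of $\omega^l\cdot\omega^{l'}$. By (F3) and Lemma A.2, a limit $\phi^\tau=\tanh u$ of $\phi_N$ has $0\le u'\le\beta$ and the required concavity and convexity.

When $\max_\sigma|v|\le C$, the variable $U_N$ is an odd $C$-Lipschitz function of $\mathbf g$, so its second moment is at most $C^2$. Hence $\phi^\tau(y_0)\ge1/2$ for $y_0=C'(1+1/\beta)$. Concavity gives $(\phi^\tau)'(0)\ge c_0\min(1,\beta)$. The constants here come only from (12), $G$ and $\nu$. In particular, $\phi^\tau$ is a response function.

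By (16) and (17), $\phi^\tau$ satisfies (2) and $\chi_a^\tau=\mathbb E(\phi^\tau)'(h_a\cdot X_a)$, up to errors $O(|\tau|^{1/2})$. Do this for each layer. Then let $\tau\to0$ through differentiability points of $p$, which have full measure, and extract $C^1_{\rm loc}$ limits. The shape properties, the slope bound, (3) and (4) all pass to the limit. ∎

## Appendix B. Existence of Retrieval States

We prove Proposition 3. For the Hopfield model, retrieval on the scale $\beta-1\ge C\sqrt\gamma$ is due to Bovier and Gayrard [11].

We have $\max f=\lim p_N(0)$ and $f(0)\le\lim p_N(-\mathcal E)$. It suffices to prove, when all $r_a=1$, that
$$\liminf_N\,[p_N(0)-p_N(-\mathcal E)]>0. \tag{18}$$
Indeed, both pressures are continuous in $r$, uniformly in $N$, by (12) and a coupling of the data. So (18) persists for $r$ near $(1,1,1)$. A global maximizer of $f$ is then nonzero, and Proposition 1 makes it a retrieval state up to sign.

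At $r_a=1$ the two protocols coincide and the data can be taken scalar. With $\bar n=(n_1+n_2+n_3)/3$,
$$\mathcal E(n)=\tfrac12\bar n^2-\tfrac1{12}\sum_a(n_a-\bar n)^2 .$$
Let $p_N^+$ and $p_N^-$ be the pressures for the interaction $\bar n^2/2$, with and without the first class. Then $p_N(-\mathcal E)\le p_N^-$. For this interaction all neurons are exchangeable, so $\mathbb E\langle(n_a^\mu-\bar n^\mu)^2\rangle\le3/N$. Jensen's inequality gives $p_N(0)\ge p_N^+-K/N$.

Write $\mathbf X_i=(\xi_i^1,Z_i^2,\dots,Z_i^K)$. The partition function of $p_N^+$ equals
$$2^N\,\mathbb E_z\exp\sum_i\log\cosh(z\cdot\mathbf X_i),\qquad z\sim\mathcal N(0,\beta I_K/N),$$
and that of $p_N^-$ is obtained by setting $z_1=0$.

The function $s\mapsto\log\cosh\sqrt s$ is $\frac12$-Lipschitz. Symmetrization, the contraction principle and the sample covariance bound [19] therefore give, for $\gamma\le1$,
$$\mathbb E\sup_{|z|=b}\Big|\frac1N\sum_i\log\cosh(z\cdot\mathbf X_i)-\mathbb E\log\cosh(z\cdot\mathbf X_1)\Big|\le C_2\sqrt\gamma\,b^2+o(1).$$
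The supremum has variance $O(b^2/N)$ and is $C(1+S)$-Lipschitz in $b$. So the bound holds with high probability, uniformly for bounded $b$. Large radii contribute negligibly to the integral, since the exponent is at most $NS|z|$.

Define, with $\xi$ a uniform sign and $Z$ standard Gaussian,
$$A(b)=\mathbb E\log\cosh(bZ)-\frac{b^2}{2\beta}+\gamma\log b,$$
$$D(b)=\mathbb E\log\cosh\frac{b(\xi+Z)}{\sqrt2}-\mathbb E\log\cosh(bZ).$$
Apply Laplace's method to $z_1$ and to the norm of $(z_2,\dots,z_K)$. For $p_N^+$, restrict both to a neighbourhood of $b/\sqrt2$. With a common constant $A_0$,
$$\limsup\beta p_N^-\le A_0+\max_{b>0}\,[A(b)+C_2\sqrt\gamma\,b^2],$$
$$\liminf\beta p_N^+\ge A_0+A(b)+D(b)-C_2\sqrt\gamma\,b^2-\tfrac\gamma2\log2\qquad\text{for every }b>0 .$$

By taking $C$ large in the proposition, we may assume $\gamma\le1$ and $4C_2\sqrt\gamma\le1/\beta_0$. The maximizer $b$ in the first line satisfies
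$$\mathbb E\,\mathrm{sech}^2(bZ)-1/\beta+2C_2\sqrt\gamma+\gamma/b^2=0 .$$
Since $1-b^2\le\mathbb E\,\mathrm{sech}^2(bZ)\le1/b$, this gives $b^2\ge1-1/\beta$ and $b\le4\beta_0$.

By the concavity statement of Lemma A.2, the function $s\mapsto\mathbb E\log\cosh\big(b(\sqrt s+Z)/\sqrt2\big)$ is concave, and it is not affine. Jensen's inequality gives $D(b)>0$. Also $D(b)=b^4/24+O(b^6)$, so $D(b)\ge cb^4$ on $(0,4\beta_0]$. Therefore
$$\liminf\beta\,[p_N(0)-p_N(-\mathcal E)]\ge cb^4-2C_2\sqrt\gamma\,b^2-(1+\beta_0)\gamma .$$
As $b^2\ge C\sqrt\gamma/\beta_0$, the right side is positive for large $C$. This proves (18). ∎
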